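# Identifiability from correlations for non-stationary SPDE models with smooth coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-stationary Gaussian random fields are often specified by the equation $L^\beta(\tau u)=\mathcal W$, where $L=-\nabla\cdot(H\nabla)+\kappa^2$ and the functions $H,\kappa,\tau$ vary in space. A constant factor in $L$ can be absorbed in $\tau$, and freezing the coefficients suggests that the same is true for a variable factor. We ask whether the correlation function, which does not depend on $\tau$, nevertheless determines $\beta$ and, up to a constant factor, $L$.

We consider bounded domains in dimension $d\ge2$ and exponents $\beta>d/4$. If $2\beta\notin\mathbb N$, the correlations within any connected open set on which the coefficients are smooth determine $\beta$ and, up to a constant factor, $L$ on that set. If the correlations are known on the whole domain, the boundary condition is given and the coefficients are smooth up to the boundary, the answer is positive for every $\beta$ on convex polytopes and for every $\beta\ne1$ on smooth domains. The standard exponent $\beta=1$ is a true exception: we construct two non-proportional Dirichlet models on a ball which define the same field.

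## 1. Introduction

Spatial data from large regions are rarely stationary, and a fitted covariance model is usually interpreted through maps of its parameters. Such maps are meaningful only if different parameters give different models. We study this issue for the stochastic partial differential equation (SPDE) approach of Lindgren et al. (2011), in which a field on $\mathcal D\subset\mathbb R^d$ is defined by

$$L^\beta(\tau u)=\mathcal W,\qquad L=-\nabla\cdot(H\nabla)+\kappa^2. \tag{1.1}$$

Here $\mathcal W$ is Gaussian white noise and $\beta$ sets the smoothness. The functions $H$ and $\kappa$ describe local anisotropy and range, and $\tau$ adjusts the variance.

Bolin and Kirchner (2020) made this model computable for every $\beta>d/4$ by means of rational approximations. They fitted it, with varying $\kappa$ and $\tau$, to 26 years of precipitation data, and compared the resulting correlations with those of the standard choice $\beta=1$. Their identifiability theorem, however, concerns constant parameters.

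For a constant $c>0$, the substitution

$$(H,\kappa^2,\tau)\mapsto(cH,c\kappa^2,c^{-\beta}\tau) \tag{1.2}$$

leaves $u$ unchanged. If $c$ is a function, it still preserves the stationary field obtained by freezing the coefficients at any point. One may therefore suspect that, after a suitable correction of $\kappa$, the model contains a superfluous function. This does happen for $d=1$ and $\beta=1/2$, where the precision operator $\tau L\tau$ is itself of second order. Since $\tau$ cancels from the correlations, the question is the following.

*Does the correlation function of (1.1) determine $\beta$ and, up to a constant factor, the operator $L$?*

For smooth coefficients and bounded domains in dimension $d\ge2$, we prove three results.

1. If $2\beta\notin\mathbb N$, the answer is yes on every connected open set, however small, using only the correlations within that set (Theorem 3.1).
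2. With correlations on the whole domain and a given boundary condition, the answer is yes for all $\beta$ on convex polytopes and for all $\beta\ne1$ on smooth domains (Theorem 3.2).
3. For $\beta=1$, the answer is no on a ball with Dirichlet conditions (Theorem 4.1).

Earlier work is reviewed in §2. The positive results are stated in §3 and the counterexample is constructed in §4. In §5 we show that, for $d\le3$, replicates are needed to exploit the identifiability, and §6 lists the cases which remain open. Four appendices treat (A) the symbol of the covariance operator, (B) a commutator equation, (C) the proofs of the two positive theorems, and (D) equivalence of measures.

## 2. What is known about identifiability so far

Most results concern a single realization. For stationary Matérn fields of given smoothness and $d\le3$, only one combination of variance and range can be estimated consistently (Zhang, 2004). Bolin and Kirchner (2020, Theorem 6.1) gave the counterpart for (1.1) with $H=I$ and constant $\kappa,\tau$. Bolin and Kirchner (2023) allowed smooth variable $H$ and $\kappa$ under Dirichlet conditions. Outside a discrete set of exponents, they showed that equivalence of the Gaussian measures forces $\beta$ and $H$ to agree. They take $\tau\equiv1$, which excludes (1.2).

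In applications of related models, the ambiguity is removed by a constraint. Hildeman et al. (2021) fix the damping constant, and Svee and Fuglstad (2025) impose $\det H=1$. For deformations of isotropic fields, identifiability from correlations was studied by Perrin and Meiring (1999).

The closest analytic results concern the fractional Calderón problem. Feizmohammadi et al. (2021) proved that the restriction of $(-\Delta_g)^{-\alpha}$, $0<\alpha<1$, to an open set on which $g$ is known determines a closed manifold up to isometry. The metric on the observation set can also be recovered (Cheng and Rüland, 2025; Feizmohammadi et al., 2026). In these works the data contain no free weight, so the principal symbol identifies that metric. With an unknown weight it identifies only the conformal class. To our knowledge, the recovery of the missing conformal factor has not been considered.

## 3. Identifiability from the correlation function

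### 3.1. The model

Let $\mathcal D\subset\mathbb R^d$ be a bounded, connected Lipschitz domain, let $\beta>d/4$, and put $\alpha:=2\beta$. We define $L$ by its bilinear form on $H^1_0(\mathcal D)$ or $H^1(\mathcal D)$, corresponding to Dirichlet or Neumann conditions. All models are assumed to satisfy:

I. $H$ is symmetric, measurable, bounded and uniformly positive definite.

II. $\kappa\in L_\infty(\mathcal D)$, and in the Neumann case $\kappa^2$ is bounded away from zero.

III. $\tau$ is continuous and positive on $\overline{\mathcal D}$.

Then $L$ is positive definite with eigenvalues $\lambda_j\asymp j^{2/d}$, and $u$ has covariance operator $\tau^{-1}L^{-\alpha}\tau^{-1}$.

A *window* is a non-empty, connected, open set $U\subset\mathcal D$ on which $H$ and $\kappa^2$ are $C^\infty$. On $U\times U$, the kernel $G$ of $L^{-\alpha}$ is continuous and positive on the diagonal (Lemma A.1). The correlation function is

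$$\varrho(x,y)=G(x,y)\big/\sqrt{G(x,x)G(y,y)}.$$

Objects belonging to a second model carry a tilde. Two models are *proportional on $U$* if $\tilde\beta=\beta$ and, for some constant $c>0$,

$$\tilde H=cH,\qquad\tilde\kappa^2=c\kappa^2\qquad\text{on }U.$$

### 3.2. Correlations in a window

In the first theorem, the two models may have different domains and boundary conditions, and their coefficients may be rough outside $U$.

**Theorem 3.1.** *Let $d\ge2$ and $2\beta\notin\mathbb N$, and let $U$ be a window for two models. If $\varrho=\tilde\varrho$ on $U\times U$, then the models are proportional on $U$. If the variances also agree on $U$, then $\tilde\tau=c^{-\beta}\tau$ there.*

Thus the usual extension of the domain beyond the region of observation cannot create any ambiguity within that region.

### 3.3. Correlations on the whole domain

**Theorem 3.2.** *Let $d\ge2$. Consider two models on the same domain, with the same boundary condition and with $H,\kappa^2,\tilde H,\tilde\kappa^2$ smooth on $\overline{\mathcal D}$. Assume that either*

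*(a) $\mathcal D$ is a convex polytope, or*

*(b) $\partial\mathcal D$ is of class $C^\infty$ and $\beta\ne1$.*

*If $\varrho=\tilde\varrho$ on $\mathcal D\times\mathcal D$, then the models are proportional on $\mathcal D$. If the variances also agree, then $\tilde\tau=c^{-\beta}\tau$.*

### 3.4. The local obstruction

Both theorems rest on the following proposition, proved in Appendices A and B. Gradients, Hessians and norms in it refer to the Riemannian metric $g=H^{-1}$.

**Proposition 3.3.** *Let $d\ge2$ and suppose that $\varrho=\tilde\varrho$ on $U\times U$ for a common window $U$.*

*(i) We have $\tilde\beta=\beta$ and $\tilde H=\theta^2H$ for a positive $\theta\in C^\infty(U)$. With $w:=\theta^\alpha$,*

$$G(x,y)=w(x)\tilde G(x,y)w(y),\qquad x,y\in U. \tag{3.1}$$

*(ii) There is a function $\eta$ such that, on $U$,*

$$\operatorname{Hess}\theta=\eta g,\qquad \tilde L=\theta L\theta+\tfrac{\alpha^2-1}{3}\big(|\operatorname{grad}\theta|^2-2\theta\eta\big). \tag{3.2}$$

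*(iii) Let $\beta\ne1$. Every point where $\operatorname{grad}\theta\ne0$ has a connected neighborhood $U_0$ on which*

$$|\operatorname{grad}\theta|^2=m_1\theta+m_0+m_{-2}\theta^{-2},\qquad m_1m_{-2}=0, \tag{3.3}$$

*with constants $m_j$. Moreover, $N:=w\tilde Lw^{-1}$ satisfies $\delta^5N=0$ on $U_0$, where $\delta A:=LA-AL$.*

If $\theta$ is constant, (3.2) gives proportionality with $c=\theta^2$. If the variances agree, (3.1) gives $\tau/\tilde\tau=w=c^\beta$. The task in both theorems is therefore to show that $\theta$ is constant.

**Remark 3.4.** Local symbol calculations alone do not give this. By the Kelvin transform, $L=-\Delta$ and $\tilde L=\theta L\theta$ with $\theta=|x|^2$ satisfy (3.1) at the level of full symbols. The proof of Theorem 3.1 therefore also uses that $L$ has discrete spectrum. The proof of Theorem 3.2 uses the boundary.

## 4. The exceptional exponent

**Theorem 4.1.** *Let $d\in\{1,2,3\}$. On a ball in $\mathbb R^d$ there are two Dirichlet models with $\beta=\tilde\beta=1$, smooth coefficients on the closed ball and $\kappa,\tilde\kappa>0$, which define the same Gaussian measure but are not proportional on any window.*

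*Proof.* We first work on the hemisphere $S_+=\{y\in S^d:y_{d+1}>0\}$ with volume measure $\mathrm dV$. Put $\zeta=y_1$ and

$$Y=-\Delta+\tfrac{d(d-2)}4,\qquad Kf=\nabla\zeta\cdot\nabla f-\tfrac{d-2}2\zeta f .$$

Since $\operatorname{Hess}\zeta$ is $-\zeta$ times the round metric, integration by parts on $S^d$ gives

$$-\!\int\Delta f\,\nabla\zeta\cdot\nabla f=\tfrac{d-2}2\!\int\zeta|\nabla f|^2,\qquad -\!\int\zeta f\Delta f=\int\zeta\big(|\nabla f|^2+\tfrac d2f^2\big),\qquad \int fKf=\int\zeta f^2 .$$

Hence $\int Yf\,Kf=0$, a classical identity of Pohozaev type (cf. Kazdan and Warner, 1974). By odd reflection, it also holds on $S_+$ for $f\in H^2\cap H^1_0$.

For small $\varepsilon>0$, set $\theta=1+\varepsilon\zeta$ and

$$P=Y-\varepsilon\theta^{-1}K,\qquad \tilde P=\theta^2(Y+\varepsilon\theta^{-1}K).$$

Up to potentials, these operators are $-\theta^{-1}\operatorname{div}(\theta\nabla)$ and $-\theta^3\operatorname{div}(\theta^{-1}\nabla)$. They are thus symmetric with respect to $\theta\,\mathrm dV$ and $\theta^{-3}\mathrm dV$, respectively. Moreover,

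$$\int_{S_+}(Pf)^2\theta\,\mathrm dV-\int_{S_+}(\tilde Pf)^2\theta^{-3}\mathrm dV=-4\varepsilon\int_{S_+}Yf\,Kf\,\mathrm dV=0. \tag{4.1}$$

Let $t$ be the distance from the center of $S_+$ and let $\psi=\cos(3t/4)>0$. Then $-\Delta\psi\ge\frac9{16}\psi$, so $Y\psi\ge\frac5{16}\psi$. The radial map defined by $|x|^d=d\int_0^t\psi(s)^2\sin^{d-1}s\,\mathrm ds$ is a diffeomorphism from $\overline{S_+}$ onto a closed ball, under which $\mathrm dx=\psi^2\mathrm dV$. Define

$$\tau=\theta^{1/2}/\psi,\qquad\tilde\tau=\theta^{-3/2}/\psi,\qquad L=\tau P\tau^{-1},\qquad\tilde L=\tilde\tau\tilde P\tilde\tau^{-1}.$$

Both operators are real and symmetric with respect to $\mathrm dx$, so they are in divergence form, and $\tilde H=\theta^2H$. As $\varepsilon\to0$, their potentials $L1$ and $\tilde L1$ tend uniformly to $Y\psi/\psi$. They are therefore positive for small $\varepsilon$.

By (4.1), $\|L(\tau f)\|_{L_2}=\|\tilde L(\tilde\tau f)\|_{L_2}$ on $H^2\cap H^1_0$. The two Gaussian measures have the same Cameron–Martin space and norm, and so they coincide. Finally, $\theta$ is not constant on any open set. ∎

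## 5. Consequences for inference

Under the assumptions of Theorem 3.1 or 3.2, two models which are not related by (1.2) on the observed set have different covariances there. By the law of large numbers, an infinite sequence of independent replicates separates them almost surely. Also, a model with non-constant $\det H$ never has the correlation function of a model with $\det H\equiv1$. For (1.1), this constraint therefore reduces the model class.

A single realization is not enough, as the next proposition shows. It is proved in Appendix D.

**Proposition 5.1.** *Let $d\le3$ and let $H,\kappa^2$ be smooth in $\mathcal D$. If $\theta>0$ and $\theta-1\in C_c^\infty(\mathcal D)$, then the parameters $(\beta,H,\kappa,\tau)$ and $(\beta,\theta^2H,\kappa,\theta^{-2\beta}\tau)$, with the same boundary condition, induce equivalent Gaussian measures on $L_2(\mathcal D)$.*

Thus the variation of $\det H$ is identifiable, but it cannot be estimated consistently from one realization when $d\le3$ and $\tau$ is unknown.

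## 6. Discussion

For smooth coefficients and $d\ge2$, we have determined the exponents for which the full correlation function always identifies the model: all of them on convex polytopes, and all except $\beta=1$ on smooth domains. For $2\beta\notin\mathbb N$, a window suffices.

We do not settle windows for integers $2\beta\ge3$, where Proposition 3.3 gives only necessary conditions for an ambiguity. We have no positive result for $d=1$, and our counterexample is restricted to Dirichlet conditions. Other topics for further work are Lipschitz coefficients, models in which $\tau$ multiplies the noise, and stability estimates which would quantify the number of replicates required.

## Appendix A. The symbol of the covariance operator

All pseudodifferential operators below are classical, and they are composed modulo smoothing operators. We write $p(x,\xi)=\xi^\top H(x)\xi$ and $\{f,h\}=f_\xi\cdot h_x-f_x\cdot h_\xi$.

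**Lemma A.1.** *For $s\in\mathbb R$, the restriction of $L^s$ to a window $U$ is a pseudodifferential operator with principal symbol $p^s$. Its homogeneous symbol components are continuous in $s$, and $L^sL^t=L^{s+t}$. The kernel $G$ is continuous on $U\times U$, smooth off the diagonal and positive on it.*

*Proof.* We use the method of Cheeger et al. (1982). Let $\hat L$ be a positive definite operator of the form (1.1) with smooth coefficients on a torus, equal to $L$ near a given point of $U$. The claims about $\hat L^s$ are due to Seeley (1967).

Choose a smooth even function $F$ with $F(\lambda)=|\lambda|^{2s}$ outside a small neighborhood of zero which avoids the spectra of $\sqrt L$ and $\hat L^{1/2}$. For any $\epsilon>0$, we can write

$$F=F_1+F_2,\qquad\operatorname{supp}\hat F_1\subset[-\epsilon,\epsilon],\qquad F_2\text{ a Schwartz function}. \tag{A.1}$$

By interior regularity, $F_2(\sqrt L)$ has a smooth kernel on $U\times U$. The operator $F_1(\sqrt L)$ is a superposition of $\cos(t\sqrt L)$ with $|t|\le\epsilon$. By finite speed of propagation, its kernel is supported within $O(\epsilon)$ of the diagonal, and near the given point it equals that of $F_1(\hat L^{1/2})$. This proves the claims about $L^s$.

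The kernel $G$ is continuous because $2\alpha>d$. If $G(x,x)=0$, then $G(x,\cdot)=0$ by the Cauchy–Schwarz inequality, which contradicts ellipticity. ∎

We implement changes of variables as unitary maps of $L_2$. They preserve multiplication operators and the properties in Lemma A.1. They turn $L$ into a divergence-form operator with a real potential, whose sign plays no role in Appendices A and B.

**Lemma A.2.** *Let $\tilde H=\theta^2H$ on a common window. Then $\theta^sL^s\theta^s-\tilde L^s$ has order at most $2s-2$. Its symbol of that order is $(\theta^2p)^s(As^3+Bs)$, where $A$ and $B$ do not depend on $s$, and*

$$\theta^2pA=\tfrac13\big(|\operatorname{grad}\theta|^2-2\theta\operatorname{Hess}\theta(e,e)\big),\qquad e=H\xi/\sqrt p .$$

*Proof.* Use normal coordinates for $g$ at a point $x_0$. With summation over $i,j$, define

$$\begin{aligned}
\Pi(f,h)&=f_{x_ix_j}h_{\xi_i\xi_j}-2f_{x_i\xi_j}h_{\xi_ix_j}+f_{\xi_i\xi_j}h_{x_ix_j},\\
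\Lambda(f,h)&=f_{x_ix_j}h_{\xi_i}h_{\xi_j}-2f_{x_i\xi_j}h_{\xi_i}h_{x_j}+f_{\xi_i\xi_j}h_{x_i}h_{x_j}.
\end{aligned}$$

Weyl symbols compose according to $f\#h=fh+\frac1{2i}\{f,h\}-\frac18\Pi(f,h)+\cdots$, and $L$ has Weyl symbol $p+\ell$ for a function $\ell(x)$.

Put $b=\log p$ and write the symbol of $L^s$ as $e^{sb}(1+c_1(s)+c_2(s)+\cdots)$, with $c_j$ homogeneous of degree $-j$. The group law shows that $c_1$ is additive in $s$. Since $c_1(1)=0$, it vanishes. The group law also gives

$$c_2(s+t)=c_2(s)+c_2(t)-\tfrac{st}8\big(\Pi(b,b)+(s+t)\Lambda(b,b)\big).$$

The continuous solution with $c_2(1)=\ell/p$ is (cf. Gracia-Saz, 2005)

$$c_2(s)=s\ell/p-\tfrac{s^2-s}{16}\Pi(b,b)-\tfrac{s^3-s}{24}\Lambda(b,b). \tag{A.2}$$

Let $a=\log\theta$. Two applications of the composition formula give

$$e^{sa}\#f\#e^{sa}=e^{2sa}\big(f-\tfrac s4a_{x_ix_j}f_{\xi_i\xi_j}+\cdots\big).$$

Hence $\theta^sL^s\theta^s$ has symbol

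$$(\theta^2p)^s\big(1+c_2(s)-\tfrac{s^2}4\Pi(a,b)-\tfrac{s^3}4\Lambda(a,b)+\cdots\big).$$

Formula (A.2) applies to $\tilde L^s$ with $\tilde b=b+2a$. Since $\Pi(\tilde b,\tilde b)=\Pi(b,b)+4\Pi(a,b)$, the terms in $s^2$ cancel in the difference, and

$$24A=\Lambda(\tilde b,\tilde b)-\Lambda(b,b)-6\Lambda(a,b).$$

At $x_0$ we have $b=\log|\xi|^2$, $b_x=0$ and $b_{x\xi}=0$. Therefore

$$24A=4b_{\xi\xi}(a_x,a_x)-4a_{xx}(b_\xi,b_\xi)=\frac{8|\theta_x|^2}{\theta^2p}-\frac{16\,\theta_{xx}(\xi,\xi)}{\theta p^2}.\qquad∎$$

*Proof of Proposition 3.3(i)–(ii).* Equality of the correlations gives (3.1) with $w(x)=(G(x,x)/\tilde G(x,x))^{1/2}$. Given $x_0$, choose $y\ne x_0$ with $\tilde G(x_0,y)>0$. Solving (3.1) for $w(x)$ shows that $w$ is smooth near $x_0$. Comparing orders and principal symbols gives $\tilde\alpha=\alpha$ and $\tilde p=w^{2/\alpha}p$, which is (i).

By (3.1), the difference in Lemma A.2 vanishes at $s=-\alpha$, so $B=-\alpha^2A$. Taking $s=1$ shows that $\tilde L-\theta L\theta$ is a multiplication operator with symbol $(\alpha^2-1)\theta^2pA$. This symbol cannot depend on $\xi$. Since $\alpha>d/2\ge1$, the quantity $\operatorname{Hess}\theta(e,e)$ is the same for all unit vectors $e$, and (3.2) follows. ∎

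## Appendix B. The commutator equation

Put $\phi=\theta^2$ and $\Sigma A=LA+AL$. Since $\tilde L$ commutes with $\tilde L^{-\alpha}$, (3.1) implies

$$NL^{-\alpha}f=L^{-\alpha}N^*f\quad\text{on }U,\qquad f\in C_c^\infty(U), \tag{B.1}$$

where $N^*=w^{-1}\tilde Lw$ is the formal adjoint of $N$. Up to multiplication operators, we have $N=\tilde L+\alpha H\nabla\phi\cdot\nabla$, $\tilde L=\frac12\Sigma\phi$ and $\delta\phi=-2H\nabla\phi\cdot\nabla$. Hence there is a smooth real function $v$ with

$$N=\tfrac12\Sigma\phi-\tfrac\alpha2\delta\phi+v,\qquad N^*=\tfrac12\Sigma\phi+\tfrac\alpha2\delta\phi+v. \tag{B.2}$$

These identities hold for every $\beta$.

*Proof of Proposition 3.3(iii).* Here $\alpha>1$ and $\alpha\ne2$.

**Step 1: a continued fraction.** We work with pseudodifferential operators of integer order modulo smoothing operators. The map $\delta$ raises the order by at most one. The map $\Sigma A=2AL+\delta A$ commutes with $\delta$, and it is invertible by a Neumann series. Thus $z:=\delta\Sigma^{-1}$ lowers the order, and formal power series in $z$ act by asymptotic summation. We write $A\equiv B$ if $\delta(A-B)=0$.

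The expansion $L^\alpha AL^{-\alpha}\sim\sum_k\binom\alpha k(\delta^kA)L^{-k}$ (Connes and Moscovici, 1995, Appendix B) turns (B.1) into $\big(\frac{1+z}{1-z}\big)^\alpha N=N^*$. Inserting (B.2), we obtain

$$\alpha z\big(\tfrac12\Sigma\phi+v\big)=\tfrac\alpha2T_0\,\delta\phi,\qquad T_0:=\alpha z\,\frac{(1+z)^\alpha+(1-z)^\alpha}{(1+z)^\alpha-(1-z)^\alpha}.$$

Equivalently, $v\equiv\frac12\Sigma(T_0-1)\phi$. Euler's continued fraction for $T_0$ (see Wall, 1948) states that there are power series $T_j$ in $z^2$ with

$$T_j=2j+1+\big(\alpha^2-(j+1)^2\big)z^2/T_{j+1},\qquad j\ge0.$$

Define

$$R_n=\frac{(2n+3)\,\delta^2}{2\,\Sigma\,T_{n+1}},\qquad\gamma=\frac{\alpha^2-1}3,\qquad\gamma_n=\frac{4(\alpha^2-(n+2)^2)}{(2n+3)(2n+5)}.$$

Then $R_n=\frac12\delta^2\Sigma^{-1}(1+O(z^2))$, and

$$v\equiv\gamma R_0\phi,\qquad\delta^2=(2\Sigma+\gamma_nR_{n+1})R_n. \tag{B.3}$$

By our assumptions on $\alpha$, both $\gamma$ and $\gamma_0$ are non-zero.

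**Step 2: adapted coordinates.** The following normal form goes back to Brinkmann (1925). By (3.2), $\mathrm d|\operatorname{grad}\theta|^2=2\eta\,\mathrm d\theta$, so $\rho:=|\operatorname{grad}\theta|$ is locally a function of $\theta$. Define $r$ by $\mathrm dr=\mathrm d\theta/\rho$. Primes denote derivatives in $r$ and dots denote derivatives in $\theta$, so that $\theta'=\rho$.

Choose coordinates $(r,\omega)$ on a connected product neighborhood $U_0$, with $\omega$ constant along gradient lines. Then $g=\mathrm dr^2+g_r$, and (3.2) gives $\eta=\rho'$ and $\rho\,\partial_rg_r=2\rho'g_r$. Hence $g_r/\rho^2$ does not depend on $r$, and

$$L=-\partial_r^2+\mathcal Q,\qquad\mathcal Q=\rho^{-2}\mathcal A+q(r,\omega).$$

Here $\mathcal A$ is a second-order operator in $\omega$, independent of $r$. Its principal symbol $p_0$ satisfies $p=\xi_r^2+\rho^{-2}p_0$ and $\{p,p_0\}=0$.

For a function $\psi(r)$, direct calculation gives

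$$\begin{aligned}
\delta^2\psi&=4\psi''\partial_r^2+4\psi'''\partial_r+\psi^{(4)}+2\psi'\mathcal Q',\\
\Sigma\psi''&=-2\psi''\partial_r^2-2\psi'''\partial_r-\psi^{(4)}+2\psi''\mathcal Q .
\end{aligned}$$

Since $4\psi''\rho^{-2}+2\psi'(\rho^{-2})'=4\ddot\psi$, it follows that

$$\delta^2\psi+2\Sigma\psi''=4\ddot\psi\mathcal A+W_\psi,\qquad W_\psi:=-\psi^{(4)}+4q\psi''+2q'\psi'. \tag{B.4}$$

In particular, $R_n\psi$ has order zero, with principal symbol

$$-\psi''+\ddot\psi\,p_0/p. \tag{B.5}$$

**Step 3: three levels of the continued fraction.** As $\ddot\phi=2$, (B.3) and (B.5) give $\{p,v+\gamma\phi''\}=0$. Therefore

$$v=-\gamma\phi''+\text{const},\qquad\phi''+R_0\phi\equiv0. \tag{B.6}$$

Apply $2\Sigma+\gamma_0R_1$ to the second relation. By (B.3) and (B.4),

$$8\mathcal A+W_\phi+\gamma_0R_1\phi''\equiv0. \tag{B.7}$$

Put $Z=W_\phi-\gamma_0\phi^{(4)}$ and $k=\mathrm d^2(\phi'')/\mathrm d\theta^2$. Since $\delta\mathcal A=[q,\mathcal A]$, the commutator of $L$ with the left side of (B.7) has order one. The vanishing of its symbol reads

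$$\{p_0,\rho^{-2}Z-8q\}+2\xi_r\big(Z'+\gamma_0k'p_0/p\big)=0.$$

The first term is independent of $\xi_r$ and the second is odd in $\xi_r$, so both vanish. Because $d\ge2$, the quotient $p_0/p$ is not constant in $\xi$. Hence $k$ is constant, $Z$ depends only on $\omega$, and $q-\rho^{-2}Z/8$ depends only on $r$.

We now move the term $\rho^{-2}Z/8$ from $q$ to $\rho^{-2}\mathcal A$. This preserves (B.4) and subtracts $Z$ from $W_\phi$. Afterwards $q=q(r)$ and $\mathcal A\equiv0$, and by (B.7),

$$W_\phi=\gamma_0\phi^{(4)},\qquad\phi^{(4)}+R_1\phi''\equiv0. \tag{B.8}$$

Applying $2\Sigma+\gamma_1R_2$ to the last relation and using $k\mathcal A\equiv0$ gives $W_{\phi''}+\gamma_1R_2\phi^{(4)}\equiv0$. The symbol of the commutator with $L$, evaluated at $\xi_\omega=0$, yields

$$W_{\phi''}=\gamma_1\phi^{(6)}+\text{const}. \tag{B.9}$$

**Step 4: the ordinary differential equations.** Let $m(\theta)=\rho^2$. Then $\phi''=2m+\theta\dot m$, and this is a quadratic polynomial in $\theta$ because $k$ is constant. Hence $m=m_2\theta^2+m_1\theta+m_0+m_{-2}\theta^{-2}$, and

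$$(\theta^j)''=m_2j^2\theta^j+m_1j(j-\tfrac12)\theta^{j-1}+m_0j(j-1)\theta^{j-2}+m_{-2}j(j-2)\theta^{j-4}. \tag{B.10}$$

In particular, $\phi''=4m_2\theta^2+3m_1\theta+2m_0$.

With $Q=mq$ we have $4q\psi''+2q'\psi'=4Q\ddot\psi+2\dot Q\dot\psi$. Put $B_0=1+\gamma_0=(4\alpha^2-1)/15$ and $B_1=1+\gamma_1=(4\alpha^2-1)/35$. Equations (B.8) and (B.9) give

$$8Q+4\theta\dot Q=B_0\phi^{(4)},\qquad6m_1\dot Q=B_1\phi^{(6)}-4m_2B_0\phi^{(4)}+\text{const}.$$

By (B.10), $\phi^{(4)}$ lies in the span of $\theta^2,\theta,1,\theta^{-3}$. The first equation then places $\dot Q$ in the span of $\theta,1,\theta^{-3},\theta^{-4}$. Comparing the coefficients of $\theta^2$ and $\theta^{-7}$ in the second equation, we find

$$64(B_1-B_0)m_2^3=0,\qquad45B_1m_1m_{-2}^2=0.$$

This proves (3.3), and it shows that $\phi^{(4)}=\frac32m_1^2$ is constant.

Each $R_n$ is $\delta^2$ times an invertible map which commutes with $\delta$. Thus (B.8) gives $\delta^3\phi''=0$, and then (B.6) gives $\delta^3v=0$ and $\delta^5\phi=0$. By (B.2), $\delta^5N$ is smoothing. Being a differential operator, it is zero. ∎

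## Appendix C. Proofs of the identifiability theorems

By §3.4, it suffices in both cases to prove that $\theta$ is constant.

*Proof of Theorem 3.1.* We adapt the moment argument of Feizmohammadi et al. (2021). Vanishing iterated commutators play a similar role in the bispectral problem (Duistermaat and Grünbaum, 1986).

Suppose that $\operatorname{grad}\theta\ne0$ somewhere, and take $U_0$ from Proposition 3.3(iii). Let $N_j=\delta^jN$. Then $N_5=0$, while $N_1$ has the non-zero principal symbol $-ip\{p,\phi\}$. Let $J\in\{1,\dots,4\}$ be the largest index with $N_J\ne0$ on $U_0$. Choose balls $O_1,O_2\subset U_0$ with disjoint closures such that $N_J\ne0$ on $O_1$, and let $f\in C_c^\infty(O_1)$ and $h\in C_c^\infty(O_2)$.

Apply $L^n$ to (B.1) and use $L^nN=\sum_j\binom njN_jL^{n-j}$. For all $n\in\mathbb N_0$, we obtain

$$\sum_{j=0}^J\binom nj(L^{n-j-\alpha}h,N_j^*f)=(L^{n-\alpha}N^*h,f). \tag{C.1}$$

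Define

$$k_0(t)=(e^{-tL}h,N^*f)-(e^{-tL}N^*h,f),\qquad k_j(t)=(e^{-tL}h,N_j^*f),\quad j\ge1.$$

For functions with separated supports, the Davies–Gaffney estimate gives $|(e^{-tL}h,f)|\le e^{-\epsilon/t}\|h\|\|f\|$ with some $\epsilon>0$ (Davies, 1992). Since also $\lambda_1>0$, the $k_j$ and their derivatives are $O(e^{-\epsilon(t+1/t)})$, with a smaller $\epsilon$. By analytic continuation,

$$(L^{-\sigma}h,f)=\frac1{\Gamma(\sigma)}\int_0^\infty t^{\sigma-1}(e^{-tL}h,f)\,\mathrm dt\qquad\text{for all }\sigma\in\mathbb C.$$

Use this formula for each term of (C.1), and multiply by $\Gamma(\alpha-n+J)$, which is finite because $\alpha\notin\mathbb N$. The result is

$$\sum_{j=0}^J\pi_j(n)\int_0^\infty t^{\alpha-n-1}\,t^jk_j(t)\,\mathrm dt=0,\qquad\pi_j(n):=\binom nj\prod_{i=j}^{J-1}(\alpha-n+i).$$

Each $\pi_j$ is a polynomial of degree $J$. Integration by parts replaces $n$ by $\alpha+t\partial_t$, so

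$$\int_0^\infty t^{\alpha-n-1}\Theta(t)\,\mathrm dt=0\quad\text{for all }n,\qquad\Theta:=\sum_{j=0}^J\pi_j(\alpha+t\partial_t)\,[t^jk_j].$$

Thus all moments of the exponentially decaying function $y^{-\alpha-1}\Theta(1/y)$, $y>0$, vanish. Its Fourier transform is analytic in a strip and vanishes to infinite order at zero. Hence $\Theta=0$.

Let $E_\lambda$ denote the eigenprojections of $L$. Then $\Theta(t)=\sum_\lambda P_\lambda(t)e^{-\lambda t}$, where the $P_\lambda$ are polynomials of degree at most $2J$ whose coefficients grow at most polynomially in $\lambda$. The spectrum is discrete, so letting $t\to\infty$ shows successively that all $P_\lambda$ vanish. Only $j=J$ contributes to the coefficient of $t^{2J}$, which equals

$$\frac{(-\lambda)^J}{J!}\,(h,E_\lambda N_J^*f).$$

As $h$ was arbitrary, $E_\lambda N_J^*f$ vanishes on $O_2$. A solution of a second-order elliptic equation with smooth coefficients on a connected set vanishes identically if it vanishes on an open subset (Aronszajn, 1957). Hence $E_\lambda N_J^*f=0$ on $U_0$, and

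$$\|E_\lambda N_J^*f\|^2=(E_\lambda N_J^*f,N_J^*f)=0.$$

Summing over $\lambda$ gives $N_J^*f=0$ for all $f\in C_c^\infty(O_1)$, a contradiction. ∎

*Proof of Theorem 3.2.* Since $\tilde H=\theta^2H$, the function $\theta$ is smooth and positive on $\overline{\mathcal D}$, and $L^{-\alpha}=w\tilde L^{-\alpha}w$ on $L_2(\mathcal D)$.

We first show that $X:=\operatorname{grad}\theta=H\nabla\theta$ is tangent to the smooth part $\partial_0\mathcal D$ of the boundary. Let $e_1>0$ be the first eigenfunction of $L$. It is smooth up to $\partial_0\mathcal D$. We have $e_1/w=\lambda_1^\alpha\tilde L^{-\alpha}(we_1)$, where $we_1$ lies in the common form domain. Since $\alpha>1$, it follows that $e_1/w\in\mathscr D(\tilde L^{3/2})$.

In the Neumann case, $e_1$ and $e_1/w$ both have zero conormal derivative, and $e_1>0$ on $\partial_0\mathcal D$ by Hopf's lemma. Hence $X$ is tangent. In the Dirichlet case, $Ne_1=w\tilde L(e_1/w)$ has zero trace. By (B.2), $N=\phi L+\frac{1-\alpha}2\delta\phi+v$, so this trace equals $(\alpha-1)H\nabla\phi\cdot\nabla e_1$. By Hopf's lemma, $\nabla e_1$ is a non-zero normal vector, and $X$ is again tangent.

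On a polytope, continuity shows that $X$ is tangent to every face. In particular, it vanishes at the vertices. For both types of domain, the flow of $X$ therefore exists for all times and preserves $\mathcal D$ and $\overline{\mathcal D}$. Suppose that $X$ is not identically zero.

*The case $\beta\ne1$.* Take a non-constant trajectory in $\mathcal D$. Along it, $\theta$ is strictly increasing. The constants in (3.3) agree on overlapping time intervals, by linear independence of $\theta,1,\theta^{-2}$. Thus

$$\frac{\mathrm d\theta}{\mathrm dt}=m(\theta):=m_1\theta+m_0+m_{-2}\theta^{-2}>0\qquad\text{for all }t\in\mathbb R.$$

The limits of $\theta$ as $t\to\pm\infty$ are then two distinct positive zeros of $m$. But $m_1m_{-2}=0$, so $m$ is strictly monotone or a positive constant. This is a contradiction.

*The case of a polytope.* We count critical points, as is done for complete manifolds by Tashiro (1965). By (3.2) and the Ricci identity,

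$$\nabla^gX=\eta\,\mathrm{Id},\qquad(d-1)\,\mathrm d\eta=-\operatorname{Ric}(X,\cdot).$$

Along any segment in $\overline{\mathcal D}$, this is a linear system of ordinary differential equations for $(X,\eta)$. Hence $\eta\ne0$ wherever $X=0$. Every zero of $X$ is thus a non-degenerate source or sink, and there are finitely many.

Since $\theta$ increases along the flow, every point other than a source converges to a sink. The basins of the sinks are disjoint and relatively open, and they cover $\overline{\mathcal D}$ with the sources removed. This set is connected because $d\ge2$, so there is at most one sink. Likewise, there is at most one source. But $X$ vanishes at all vertices, and there are at least $d+1\ge3$ of them. ∎

## Appendix D. Equivalence of measures

By the Feldman–Hájek theorem (Da Prato and Zabczyk, 2014, Theorem 2.25), centered Gaussian measures with injective covariances $\mathcal C,\tilde{\mathcal C}$ are equivalent if their Cameron–Martin spaces coincide and $\mathcal C^{-1/2}(\tilde{\mathcal C}-\mathcal C)\mathcal C^{-1/2}$ is Hilbert–Schmidt.

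*Proof of Proposition 5.1.* After multiplying both fields by $\tau$, we have $\mathcal C=L^{-\alpha}$ and $\tilde{\mathcal C}=w\tilde L^{-\alpha}w$, where $w=\theta^\alpha$. Outside the compact set $S=\operatorname{supp}(\theta-1)$, we have $w=1$ and $L=\tilde L$. Splitting functions with a cutoff equal to one near $S$ and using interior regularity, we see that multiplication by $w$ is an isomorphism from $\mathscr D(\tilde L^\sigma)$ onto $\mathscr D(L^\sigma)$ for $\sigma\in\mathbb N_0$. Interpolation extends this to all $\sigma\ge0$. For $\sigma=\beta$, it shows that the Cameron–Martin spaces coincide.

Use (A.1) with $s=-\alpha$ to write

$$\tilde{\mathcal C}-\mathcal C=M_1+M_2,\qquad M_i=wF_i(\tilde L^{1/2})w-F_i(L^{1/2}).$$

The operator $L^\beta M_2L^{\beta+1}$ is bounded, by the isomorphisms above and the decay of $F_2$. By finite speed of propagation, $M_1$ annihilates functions supported outside an $O(\epsilon)$-neighborhood of $S$. As $M_1$ is symmetric, its kernel has compact support in $\mathcal D\times\mathcal D$ for small $\epsilon$. By Lemma A.2, it has order at most $-2\alpha-2$, so $L^\beta M_1L^{\beta+1}$ is bounded as well.

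Hence $L^\beta(\tilde{\mathcal C}-\mathcal C)L^\beta$ is a bounded operator times $L^{-1}$. It is Hilbert–Schmidt, since $\sum_j\lambda_j^{-2}<\infty$ for $d\le3$. ∎
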